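# Black-box Stabilization of Underactuated Systems with Misspecified Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear models of physical systems are only approximately right, and their error usually grows with the state. Ghai, Chen, Hazan and Megretski (2022) stabilize an unknown $d$-dimensional system with singly exponential $\ell_2$-gain despite a relative model error $h$ of order $1/\sqrt d$. Their controller needs one actuator per state. They left open underactuated systems, errors that depend on the inputs, and dimension-free $h$. In this paper, we answer these three questions. Suppose the system has $m$ inputs and some unknown state feedback achieves $H_\infty$ norm $\gamma$. We give a polynomial-time controller that tolerates $h=1/(80\gamma\sqrt{d+m})$ with gain $\exp(\widetilde O(\gamma(d+m)))$. This tolerance is optimal up to a logarithmic factor: with a single unactuated state, every controller has gain $\exp\exp(\Omega(\gamma^2h^2d))$. For fixed system constants, this doubly exponential rate is attained. With full actuation, by contrast, every fixed $h<1$ can be tolerated in polynomial time with gain $2^{O(d)}$.

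## 1 Introduction

Most algorithms for learning to control start from a stabilizing controller. When none is available, it must be learned along one trajectory while the state grows. For a linear system with $d$ states and additive noise, this is possible, and a transient exponential in $d$ is unavoidable (Chen and Hazan, 2021).

Real systems also have nonlinear terms and unmodeled dynamics. These add an error whose size is a fraction $h$ of the size of the trajectory. Such an error is amplified by the probing signals that are meant to drown it. A controller is then judged by two numbers. Its *robustness* is the largest $h$ that it tolerates. Its *gain* is the worst ratio between the size of the trajectory and the size of the external disturbance.

The small-gain theorem guarantees a robustness equal to the inverse of the gain, which is exponentially small. Exhaustive search over controllers is far more robust (Cusumano and Poolla, 1988), but its gain bound is doubly exponential. Ghai et al. (2022) obtained robustness $\Omega(1/\sqrt d)$ and gain $(Md/L)^{O(d)}$ efficiently. Here $M$ bounds the system matrices, and the input matrix must be square with singular values at least $L$. They singled out underactuated systems as the main open case. They also asked about input-dependent errors, and about constant robustness with a better gain. This leads to the following question.

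> *How much model error can a black-box controller tolerate with polynomial running time and singly exponential gain?*

Suppose that the system has $m$ inputs, and that some unknown state feedback stabilizes it with $H_\infty$ norm $\gamma$. That feedback tolerates every $h<1/\gamma$. Our main algorithm tolerates

$$h=\frac{1}{80\,\gamma\sqrt{d+m}},$$

however large $M$ is, and the error may depend on both states and inputs (Theorem 1).

The factor $\sqrt{d+m}$ cannot be removed. When $d=m+1$, singly exponential gain forces $h=O\big(\sqrt{\log(d\gamma)}/(\gamma\sqrt d)\big)$ (Theorem 2). More precisely, for fixed $M$ and $\gamma$, any $d>m$, and $h$ below a constant, the optimal gain $G^*$ satisfies

$$\log\log G^*=\Theta(\log m+h^2m)$$

(Theorems 2 and 3). Full actuation is an exception. There we reach every $h<1$ with gain $(2M/L)^{O(d)}$, improving both the robustness and the gain of Ghai et al. (Theorem 4).

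Our main algorithm combines least squares with an optimistic $H_\infty$ recursion. Optimism makes the stage cost indefinite, so the usual monotonicity proof of convergence does not apply. We show that the recursion either exposes an informative experiment or certifies a gap in the singular values of a trajectory operator. The gap forces convergence at a rate that does not depend on $M$.

**Related works.** The fragility of adaptive controllers under unmodeled dynamics was demonstrated by Rohrs et al. (1985). The classical remedies include signal normalization (Ioannou and Sun, 1996), which we use in Theorem 4. Rantzer (2021) gives gain bounds for finite sets of models. With additive noise or no noise, the transient can be reduced for systems with few unstable modes (Hu et al., 2022; Zhang et al., 2024) or with network structure (Yu et al., 2022). The closest work is Ghai et al. (2022), whose model and restart device we adopt. Probing with geometrically growing inputs follows Chen and Hazan (2021).

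Optimism was used for linear quadratic regret by Abbasi-Yadkori and Szepesvári (2011). Efficient versions are due to Cohen et al. (2019), Abeille and Lazaric (2020), and Bartos et al. (2026), the last of whom also work with a modified cost. These results concern well-specified stochastic systems. Our explore-or-exploit argument is in the spirit of Kearns and Singh (2002). Our covariance update is the rounding step of Khachiyan (1996), and our decay estimate uses the method of Combes and Thomas (1973). Theorem 2 adapts the hidden-direction argument for misspecified linear features (Du et al., 2020; Lattimore et al., 2020).

## 2 Preliminaries and Notations

At time $t\ge0$, the controller observes $x_t\in\mathbb R^d$ and chooses $u_t\in\mathbb R^m$. Write $z_t=(x_t,u_t)$, $n=d+m$ and $\Theta=[A\;\,B]$. The state evolves as

$$x_0=0,\qquad x_{t+1}=\Theta z_t+w_t+f_t. \tag{1}$$

Unmarked norms are Euclidean for vectors and spectral for matrices. For sequences, $\|z_{s:t}\|^2=\sum_{i=s}^t\|z_i\|^2$ and $\|f\|=\|f_{0:\infty}\|$. The disturbance $f$ is arbitrary. The model error $w$ is any sequence satisfying

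$$\|w_{0:t}\|\le h\,\|z_{0:t}\|\qquad\text{for all }t. \tag{2}$$

Both may be chosen adaptively. If $\|w_{0:t}\|\le h\|x_{0:t}\|$ for all $t$, we call $w$ a *state error*. This is the case studied by Ghai et al. Throughout, $h\le1\le M$.

**Robust Stabilizability.** We compare with a feedback that knows the model.

**Definition 1.** The class $\mathcal S(M,\gamma)$ consists of all $\Theta$ with $\|\Theta\|\le M$ for which some matrix $K$ has the following property. If $x_0=0$, $u_t=Kx_t$ and $x_{t+1}=\Theta z_t+e_t$, then $\|z_{0:t}\|\le\gamma\|e_{0:t-1}\|$ for all $e$ and $t$.

The bounded real lemma gives a matrix $P_\star$ with $I+K^\top K\preceq P_\star\preceq\gamma^2I$ such that, for $z=(x,Kx)$ and all $x,x'$,

$$\|z\|^2+x'^\top P_\star x'\le x^\top P_\star x+\gamma^2\|x'-\Theta z\|^2. \tag{3}$$

Indeed, start the closed loop at $x$ and maximize $\sum_{t<T}(\|z_t\|^2-\gamma^2\|e_t\|^2)$ over $e$. The value is at most $\gamma^2\|x\|^2$, because one disturbance reaches $x$ from rest. It is a quadratic form that increases with $T$, and its limit satisfies (3).

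**Performance Measure.** A controller has *gain* $G$ on a class if $\|z_{0:t}\|\le G\|f_{0:t-1}\|$ for every system in the class, every admissible $w$, and all $f$ and $t$. Our controllers are deterministic. Running time counts real arithmetic operations.

Let $E_t=(\|z_{0:t-1}\|^2+\|x_t\|^2)^{1/2}$. This nondecreasing quantity is known before $u_t$ is chosen. By (1) and (2),

$$\|z_{0:t}\|\le E_{t+1}\le(M+2)\|z_{0:t}\|+\|f_t\|. \tag{4}$$

Consider a procedure that can be started at any time $s$, after any history with $q:=E_s>0$. We say it has *level* $\Gamma\ge1$ if it keeps $\|z_{0:t}\|\le\Gamma q$ for all $t\ge s$ whenever $\|f\|\le q$. A procedure that meets an undefined instruction plays zero from then on.

**Lemma 1.** *A procedure of known level $\Gamma$ yields, by restarting, a controller with gain $(M+3)^2\Gamma^2$.*

The proof is in Appendix A. In all upper bounds we may therefore assume that $\|f\|\le q\le E_t$ while the procedure runs.

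## 3 Learning with Misspecified Dynamics

Our algorithm runs in epochs. Each epoch either keeps the trajectory bounded forever, or ends with data that double the determinant of a covariance matrix. We make two assumptions.

**Assumption 1 (Stabilizability).** $\Theta\in\mathcal S(M,\gamma)$, where $M$ and $\gamma$ are known.

**Assumption 2 (Model error).** Condition (2) holds with $h\le1/(80\gamma\sqrt n)$.

No rank or controllability condition is imposed. We use the constants

$$\beta=\frac1{40\gamma\sqrt n},\qquad\lambda=\frac{\beta^2}{M^2},\qquad D=\lambda^{-3},\qquad\tau=\lceil26\gamma\log D\rceil.$$

### 3.1 Online Control Design

We maintain an estimate $\widehat\Theta$ and a positive definite matrix $V$. They define the penalty

$$\sigma(z,x')=2\gamma^2\left(\|x'-\widehat\Theta z\|^2+\beta^2z^\top V^{-1}z\right).$$

The first term charges the adversary for departing from the estimate. The second credits the controller for visiting poorly explored directions.

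For $\mu\in\{1/4,\,9/16\}$, set $P_0=\mu I$ and define

$$F_j(z)=\mu\|z\|^2+\max_{x'}\left\{x'^\top P_{j-1}x'-\sigma(z,x')\right\},\qquad x^\top P_jx=\min_uF_j(x,u). \tag{5}$$

We identify the quadratic form $F_j$ with its matrix. Step $j$ *passes* if the input block satisfies $F_j^{uu}\succ\frac18I$. The minimizer is then $u=K_jx$, where $K_j=-(F_j^{uu})^{-1}F_j^{ux}$. Otherwise the step *fails* and the recursion stops.

> **Algorithm 1: Optimistic robust stabilization**
>
> Set $V=\lambda I_n$ and $U=0\in\mathbb R^{d\times n}$. Repeat the following epoch, where $t_0$ denotes its starting time.
>
> 1. Set $\widehat\Theta=UV^{-1}$ and $R=48DE_{t_0}$. Run (5) with $\mu=1/4$ for $j=1,\dots,\tau+1$.
> 2. **Explore**, if some step $j$ fails. Find a unit vector $v$ with $v^\top F_j^{uu}v\le1/8$. Play $Rv$. Then apply $K_{j-1},\dots,K_1$ for one step each.
> 3. **Exploit**, if all steps pass. Recompute (5) with $\mu=9/16$. Apply $K_{\tau+1}$ until $\|z_{t_0:t}\|\ge R$, possibly forever. Then apply $K_\tau,\dots,K_1$ for one step each.
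> 4. Let $Z$ and $Y$ have as columns the vectors $z_t$ and $x_{t+1}$ of this epoch. Update
> $$V\leftarrow\Big(1-\frac1n\Big)V+\frac{ZZ^\top}{n\|Z\|_F^2},\qquad U\leftarrow\Big(1-\frac1n\Big)U+\frac{YZ^\top}{n\|Z\|_F^2}.$$

### 3.2 Well-definedness of the Control

Call the pair $(\widehat\Theta,V)$ *valid* if $\|(\Theta-\widehat\Theta)V^{1/2}\|\le\beta$ and $D^{-1}I\preceq V\preceq I$. For a valid pair, the triangle inequality gives

$$\gamma^2\|x'-\Theta z\|^2\le\sigma(z,x')\le4\gamma^2\|x'-\Theta z\|^2+6\gamma^2\beta^2z^\top V^{-1}z. \tag{6}$$

In particular, $\sigma(z,0)\le\frac D2\|z\|^2$.

**Proposition 1.** *Suppose the pair is valid. At every step reached by (5), the maximum is finite and $\|F_j\|\le D$. Every passed step satisfies $P_j\preceq P_\star$, $\|K_j\|\le8D$ and $\|P_j\|\le9D^2$. If all steps pass for $\mu=1/4$, they also pass for $\mu=9/16$.*

The proof is in Appendix A. Let $G_jz$ be the maximizer in (5), and write $\|a\|_Q^2=a^\top Qa$. Completing two squares at a passed step gives

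$$\mu\|z\|^2+x'^\top P_{j-1}x'-\sigma(z,x')=x^\top P_jx+\|u-K_jx\|^2_{F_j^{uu}}-\|x'-G_jz\|^2_{2\gamma^2I-P_{j-1}}. \tag{7}$$

## 4 Gain Analysis

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 with the restarts of Lemma 1 has a gain $G$ satisfying*

$$\log G=O\left(\gamma n\log^3(M\gamma n)\right).$$

*It uses $O(\gamma n^3\log(M\gamma n))$ operations per time step.*

For state errors, the robustness need not depend on the size of $K$ either. Suppose $\|K\|\le\kappa$ with $\kappa\ge1$, and the closed loop has gain $\gamma_x$ from $e$ to $x$. Measuring inputs in units of $\kappa$ puts the system in $\mathcal S(\kappa M,\sqrt2\gamma_x)$. Theorem 1 then gives robustness $\Omega(1/(\gamma_x\sqrt n))$. Full actuation has $\gamma_x=1$, so this includes the $\Omega(1/\sqrt d)$ robustness of Ghai et al.

We first show that few epochs can be informative (Section 4.1). We then show that every epoch that ends is informative (Section 4.2).

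### 4.1 Part I: Few Epochs Are Informative

Call a finished epoch *informative* if, with $V$ taken before the update,

$$\|Y-\Theta Z\|_F\le\beta\|Z\|_F\qquad\text{and}\qquad\operatorname{tr}(V^{-1}ZZ^\top)\ge10n\|Z\|_F^2.$$

**Lemma 2.** *If the first $k\ge0$ epochs are informative, then $k\le n\log_2(1/\lambda)$, and the pair obtained after them is valid.*

The algorithm averages its data, so the confidence radius stays at $\beta$ as epochs accumulate. The proof is in Appendix B.

### 4.2 Part II: Every Finished Epoch Is Informative

An exploiting epoch repeats $K_{\tau+1}$ for an unbounded time. This requires the recursion to have almost converged.

**Lemma 3.** *Suppose the pair is valid and steps $1,\dots,\tau+1$ pass for $\mu=1/4$. Then, for $\mu=9/16$, we have $\|P_{\tau+1}-P_\tau\|\le1/16$.*

The proof is in Appendix C. It uses the two values of $\mu$ for different purposes: the first certifies a spectral gap, and the second lies inside it.

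**Lemma 4.** *Suppose an epoch starts at time $t_0$ with a valid pair. Then $E_t\le D^{2\tau+4}E_{t_0}$ throughout the epoch, including the time at which it ends. If it ends, it is informative.*

The proof is in Appendix D.

By induction, Lemmas 2 and 4 show that all pairs are valid and that at most $n\log_2(1/\lambda)$ epochs end. Hence Algorithm 1 has level

$$\Gamma=D^{(2\tau+4)(n\log_2(1/\lambda)+1)}.$$

Lemma 1 gives the stated gain. Each step of (5), including the test and the vector $v$, takes $O(n^3)$ operations by symmetric elimination. The matrices $ZZ^\top$ and $YZ^\top$ are accumulated online. This proves Theorem 1.

## 5 Larger Model Errors

We now show that a larger error can hide the only useful input direction.

**Theorem 2.** *Let $d>m$, $M\ge3$, $\gamma\ge8$ and $T=\lfloor\exp(m\gamma^2h^2/256)\rfloor$. For every deterministic controller, there are $\Theta\in\mathcal S(M,\gamma)$ and an $h$-Lipschitz map $g$ with $g(0)=0$ such that $w_t=g(x_t)$ and a single unit impulse $f_0$ give*

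$$\|x_T\|\ge2^{T-1}.$$

*For every randomized controller, this holds with probability at least $1/2$ for some fixed $\Theta$ and some fixed continuous $g$ with $\|g(x)\|\le h\|x\|$.*

Take $d=m+1$. A bound $\log G\le\operatorname{poly}(d,\gamma)$ then requires $h=O\big(\sqrt{\log(d\gamma)}/(\gamma\sqrt d)\big)$, even with unlimited computation. The next theorem shows that the exponent $h^2m$ is correct.

**Theorem 3.** *For all $M$ and $\gamma$, there are $c,C>0$ such that the following holds. For all $d$, $m$ and $h\le c$, some controller on $\mathcal S(M,\gamma)$ tolerates (2) with*

$$\log G\le Cm\log(2m)\,e^{Ch^2m}.$$

Full actuation removes the trade-off.

**Theorem 4.** *Let $m=d$, $\|\Theta\|\le M$ and $\sigma_{\min}(B)\ge L$, where $0<L\le1$. For state errors and any given $h<1$, a controller using $O(d^3)$ operations per step achieves*

$$\log G=O\left(\frac{d\log(2M/L)}{(1-h)^2}\right).$$

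The range $h<1$ is optimal. With $A=0$ and $B=I$, the adversary can choose $w_t=\pm x_t$ so that $\|x_{t+1}\|\ge\|x_t\|$. For fixed $h$ and $L$, the exponent $d\log M$ is also optimal, by the following version of the lower bound of Chen and Hazan (2021).

**Proposition 2.** *Let $a\ge1$ and $h=0$. On the class $\{B=I_m,\ \|A\|\le a\}$, every deterministic controller has gain at least $a^{\lfloor m/2\rfloor}$.*

For $a=2$, these systems lie in $\mathcal S(3,8)$ with $K=-A$, and they can be padded with zero dynamics. Fix $M\ge3$ and $\gamma\ge8$. Theorems 2 and 3 and Proposition 2 then give $\log\log G^*=\Theta(\log m+h^2m)$ for the optimal deterministic gain, whenever $m$ is large, $d>m$ and $h\le c$. The proofs are in Appendices E–G.

## 6 Conclusion

We determined, up to a logarithmic factor, how much model error is compatible with singly exponential gain, and we attained it with an efficient controller. The answer is a constant for fully actuated systems and about $1/(\gamma\sqrt d)$ in general.

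Some questions remain. The constants in Theorem 3 depend on $M$ and $\gamma$, and its controller is not claimed to be efficient. We have not treated partial observation.

## A Well-Definedness of the Algorithm

**Proof of Lemma 1.** Play zero until the first nonzero state $x_s=f_{s-1}$, and start the procedure there. Whenever its proposed input would make $\|z_{0:t}\|>\Gamma q$, play zero instead and restart at time $t+1$.

At such a rejection, $q<\|f_{0:t-1}\|$. Otherwise, continuing with $f=w=0$ would contradict the definition of level. Also $\|z_{0:t-1}\|\le\Gamma q$. Two uses of (4) give

$$\|z_{0:t}\|=E_t\le(M+3)\Gamma\|f_{0:t-1}\|,\qquad E_{t+1}\le(M+3)^2\Gamma\|f_{0:t}\|.$$

So the value of $q$ in use at any time $t$ is at most $(M+3)^2\Gamma\|f_{0:t-1}\|$. Every accepted input has $\|z_{0:t}\|\le\Gamma q$, which finishes the proof. ∎

**Proof of Proposition 1.** We have $P_0\preceq I\preceq P_\star$. Suppose $P_{j-1}\preceq P_\star\preceq\gamma^2I$. Then the maximization in (5) is strictly concave. Choosing $x'=0$ gives $F_j(z)\ge-\sigma(z,0)$. The inequality

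$$\gamma^2\|x'\|^2\le2\gamma^2\|x'-\widehat\Theta z\|^2+2\gamma^2\|\widehat\Theta z\|^2$$

gives $F_j(z)\le\|z\|^2+\sigma(z,0)$. Hence $\|F_j\|\le D$.

At a passed step, it follows that $\|K_j\|\le8D$ and $\|P_j\|\le D+8D^2\le9D^2$. By (3) and (6),

$$x^\top P_jx\le F_j(x,Kx)\le x^\top P_\star x.$$

Finally, induction on (5) shows that $F_j$ and $P_j$ are nondecreasing in $\mu$. This gives the last claim. ∎

## B Proof of Lemma 2

Regard the initialization as a data set $Z_0=\sqrt\lambda I$, $Y_0=0$. For $i\ge1$, let $Z_i$ and $Y_i$ be the data of epoch $i$, both divided by that epoch's $\|Z\|_F$. Put $\Xi_i=Y_i-\Theta Z_i$. Then $\|Z_i\|\le1$ and $\|\Xi_i\|\le\beta$ for all $i\ge0$.

There are weights $a_i\ge0$ summing to one with $V=\sum a_iZ_iZ_i^\top$ and $U=\sum a_iY_iZ_i^\top$. Thus $V\preceq I$. Concatenate the matrices $\sqrt{a_i}Z_i$ into $\mathbf Z$, and the matrices $\sqrt{a_i}\Xi_i$ into $\boldsymbol\Xi$. Then $\|\boldsymbol\Xi\|\le\beta$ and $V=\mathbf Z\mathbf Z^\top$, so

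$$\|(\widehat\Theta-\Theta)V^{1/2}\|=\|\boldsymbol\Xi\mathbf Z^\top V^{-1/2}\|\le\beta.$$

Since $n\ge2$, we have $(1-1/n)^n\ge1/4$. Also $\det(I+Q)\ge1+\operatorname{tr}Q$ for $Q\succeq0$. Each informative update therefore multiplies $\det V$ by at least

$$\frac14\left(1+\frac{\operatorname{tr}(V^{-1}ZZ^\top)}{(n-1)\|Z\|_F^2}\right)>2.$$

Hence $2^k\lambda^n\le1$, which bounds $k$. Finally, $V\succeq4^{-k/n}\lambda I\succeq\lambda^3I=D^{-1}I$. ∎

## C Proof of Lemma 3

Fix a horizon $j\in\{\tau,\tau+1\}$ and an initial state $x_0=x$. In this proof, a path $\xi=(u_0,x_1,u_1,\dots,u_{j-1},x_j)\in\mathbb R^{nj}$ is unconstrained. Define a matrix $\mathbf H$ and a vector $\mathbf b$ by

$$(\mathbf H\xi+\mathbf b)_i=\sqrt2\gamma\left(x_{i+1}-\widehat\Theta z_i,\ \beta V^{-1/2}z_i\right),\qquad0\le i<j.$$

The vector $\mathbf b$ collects the terms in $x$. It is supported on block $0$, and $\|\mathbf b\|^2\le\frac D2\|x\|^2$. Put

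$$J^\mu(x,\xi)=\sum_{i<j}\left(\mu\|z_i\|^2-\sigma(z_i,x_{i+1})\right)+\mu\|x_j\|^2=\mu\|x\|^2+\mu\|\xi\|^2-\|\mathbf H\xi+\mathbf b\|^2.$$

Telescoping (7) writes $J^\mu$ as $x^\top P_jx$ plus $mj$ positive squares and $dj$ negative squares. The change of variables is unit triangular. Thus $\mu I-\mathbf H^\top\mathbf H$ has $mj$ positive and $dj$ negative eigenvalues. Moreover, $J^\mu(x,\cdot)$ has a unique stationary path. All the squares vanish on it, and its value is $x^\top P_jx$.

**Step 1: A spectral gap.** Taking $\mu=1/4$ shows that $mj$ singular values of $\mathbf H$ are below $1/2$.

Next take $x=0$, and restrict to the $dj$-dimensional subspace on which $u_i=Kx_i$. Summing (3), and using (6) and $P_\star\succeq I$, gives $\|\xi\|\le\|\mathbf H\xi\|$ on this subspace. By the min-max principle, the other $dj$ singular values are at least $1$.

The eigenvalues of $\left(\begin{smallmatrix}0&\mathbf H^\top\\ \mathbf H&0\end{smallmatrix}\right)$ are zero and the signed singular values. Therefore

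$$\mathbf D=\begin{pmatrix}-\frac34I&\mathbf H^\top\\ \mathbf H&-\frac34I\end{pmatrix}\qquad\text{satisfies}\qquad\|\mathbf D^{-1}\|\le4.$$

**Step 2: Stationary paths decay.** From now on, $\mu=9/16$. Let $\xi$ be stationary and set $\eta=\frac43(\mathbf H\xi+\mathbf b)$. Stationarity reads $\mathbf D(\xi,\eta)=(0,-\mathbf b)$.

Let $\rho=1+1/(12\gamma)$. Multiply $x_i$, $u_i$ and $\eta_i$ by $\rho^i$, and scale the equations in the same way. The right-hand side is unchanged.

The only entries of $\mathbf D$ that join different indices are the blocks $\sqrt2\gamma I$ between $\eta_i$ and $x_{i+1}$. They are multiplied by $\rho^{-1}$ in $\mathbf H$ and by $\rho$ in $\mathbf H^\top$. So $\mathbf D$ changes by at most $\sqrt2\gamma(\rho-1)<1/8$ in norm, and the new matrix has an inverse of norm at most $8$. Hence

$$\|x_i\|\le8\rho^{-i}\|\mathbf b\|\qquad(1\le i\le j). \tag{8}$$

**Step 3: Comparing two horizons.** Let $\omega$ be the stationary path of horizon $\tau$. Let $\omega'$ be the first $\tau$ steps of the stationary path of horizon $\tau+1$. Both include the initial state $x$. Denote their final states by $x_\tau$ and $x'_\tau$.

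Let $J$ be the form $J^\mu$ of horizon $\tau$. Let $J'$ be the same form with terminal matrix $P_1$ in place of $P_0$. By (7), $\omega'$ is stationary for $J'$, with value $x^\top P_{\tau+1}x$.

The two paths have the same initial state. In terms of the associated bilinear forms, stationarity gives $J(\omega,\omega')=J(\omega,\omega)$ and $J'(\omega,\omega')=J'(\omega',\omega')$. Subtracting,

$$x^\top(P_{\tau+1}-P_\tau)x=x_\tau^\top(P_1-P_0)x'_\tau.$$

By (8) and $\|P_1-P_0\|\le10D^2$, the right side is at most $320D^3\rho^{-2\tau}\|x\|^2$ in absolute value. Since $\log\rho\ge1/(13\gamma)$, we have $\rho^{2\tau}\ge D^4$. The lemma follows from $320/D\le1/16$. ∎

## D Proof of Lemma 4

Write $E=E_{t_0}$, so that $R=48DE$.

**Step 1: Growth.** Every input satisfies $\|u_t\|\le48DE_t$. By (4),

$$E_{t+1}\le49(M+3)DE_t\le D^2E_t.$$

An exploring epoch lasts at most $\tau+1$ steps. In an exploiting epoch, (4) gives $E_t\le D^2E$ as long as $\|z_{t_0:t-1}\|<R$. From the last such time, $\tau+1$ steps remain. This proves the first claim.

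**Step 2: The penalty is large.** Suppose the epoch ends. Then $\|Z\|_F\ge R$. Let $\Sigma$ be the sum of $\sigma(z_t,x_{t+1})$ over the epoch. We claim that $\|Z\|_F^2\le16\Sigma$.

In an exploring epoch,

$$F_j(x_{t_0},Rv)\le\tfrac18R^2+D(2RE+E^2)\le\tfrac3{16}R^2.$$

Use (5) for the first step and (7) for the others. Since $P_0\succeq0$, telescoping gives $\frac14\|Z\|_F^2\le\frac3{16}R^2+\Sigma$. The claim follows.

In an exploiting epoch, (7) and Lemma 3 show that each use of $K_{\tau+1}$ satisfies

$$\tfrac12\|z_t\|^2+x_{t+1}^\top P_\tau x_{t+1}\le x_t^\top P_\tau x_t+\sigma(z_t,x_{t+1}).$$

Sum these inequalities and add (7) for the last $\tau$ steps. Since $P_\tau\preceq\gamma^2I$ and $P_0\succeq0$, we obtain $\frac12\|Z\|_F^2\le\gamma^2E^2+\Sigma$. The claim follows from $\gamma E\le R/2$.

**Step 3: The epoch is informative.** By (2), $h\le\beta/2$ and $R\ge4E/\beta$,

$$\|Y-\Theta Z\|_F\le h(E+\|Z\|_F)+q\le\tfrac\beta2\|Z\|_F+2E\le\beta\|Z\|_F.$$

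Now (6) and $V\preceq I$ give

$$\|Z\|_F^2\le16\Sigma\le160\gamma^2\beta^2\operatorname{tr}(V^{-1}ZZ^\top)=\frac{\operatorname{tr}(V^{-1}ZZ^\top)}{10n}.\qquad∎$$

## E Proofs of the Lower Bounds

**Proof of Theorem 2.** Put $b=8/\gamma\le1$ and $\alpha=h/b$. The state consists of $p\in\mathbb R^m$, $y\in\mathbb R$, and $d-m-1$ coordinates with zero dynamics. For a unit vector $v$, let $\Theta_v$ be the system

$$p_{t+1}=u_t,\qquad y_{t+1}=2y_t+b\,v^\top p_t.$$

**Step 1: $\Theta_v\in\mathcal S(M,\gamma)$.** We have $\|\Theta_v\|\le\sqrt5$. Put $\pi_t=2y_t+bv^\top p_t$ and use the feedback $u_t=-(2/b)\pi_tv$. Under a disturbance $e$,

$$\pi_{t+1}=2e_t^y+bv^\top e_t^p,\qquad x_{t+1}=(u_t,\pi_t,0)+e_t.$$

Hence

$$\|z_{0:t}\|\le\sqrt{1+8/b^2}\,\|\pi_{0:t}\|+\|e_{0:t-1}\|\le\frac{3\sqrt5+1}{b}\|e_{0:t-1}\|\le\gamma\|e_{0:t-1}\|.$$

**Step 2: A reference run.** Run the controller on the system with the term $bv^\top p_t$ deleted. Take $w=0$, and let $f_0$ be a unit impulse in $y$. This run does not depend on $v$, and it has $y_T=2^{T-1}$. Record the vectors $p_0=0,p_1,\dots,p_{T-1}$.

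For uniform $v$ and any fixed $p$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives

$$\mathbb P\left(|v^\top p|>\alpha\|p\|\right)\le2e^{-m\alpha^2/2}\le2/T^2. \tag{9}$$

**Step 3: Deterministic controllers.** Apply (9) to the $\binom T2$ differences $p_i-p_j$. By a union bound, some $v$ satisfies $b|v^\top(p_i-p_j)|\le h\|p_i-p_j\|$ for all $i,j$. The McShane extension

$$g_0(p)=\min_{i<T}\left\{-bv^\top p_i+h\|p-p_i\|\right\}$$

is then $h$-Lipschitz, with $g_0(p_i)=-bv^\top p_i$ and $g_0(0)=0$. Let $g(x)$ equal $g_0(p)$ in the $y$ coordinate and zero elsewhere. By induction, the run on $\Theta_v$ with this error equals the reference run through time $T$.

**Step 4: Randomized controllers.** Let $g_0(p)$ be $-bv^\top p$ clipped to the interval $[-h\|p\|,h\|p\|]$. Use the same random seed in both runs. They agree through time $T$ unless $|v^\top p_t|>\alpha\|p_t\|$ for some $1\le t<T$ in the reference run.

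By (9), this event has probability at most $2(T-1)/T^2\le1/2$ over $v$ and the seed. So some fixed $v$ has the required property. ∎

**Proof of Proposition 2.** Let $f_0$ be a unit impulse. Finite gain forces $u_0=0$, so $\|x_1\|=1$. We define $A$ along the run.

At time $t\le\lfloor m/2\rfloor$, let $v_1,\dots,v_t$ be the Gram–Schmidt basis of $x_1,\dots,x_t$, and put $c_t=v_t^\top x_t$. Choose a unit vector $g_t$ orthogonal to $v_1,\dots,v_t,g_1,\dots,g_{t-1}$, with $g_t^\top u_t\ge0$. Set $Av_t=ag_t$. Then $c_{t+1}\ge g_t^\top x_{t+1}\ge ac_t$. Setting $A=0$ on the remaining directions gives $\|A\|\le a$. ∎

## F Proof of Theorem 3

All constants in this section depend only on $M$ and $\gamma$. Write $e=w+f$.

**Step 1: A short impulse response suffices.** Put $N_0=[0;I]$ and $N_i=[I;K](A+BK)^{i-1}B$ for $i\ge1$. By (3),

$$\|N_i\|\le\gamma M(1-\gamma^{-2})^{(i-1)/2}\qquad(i\ge1).$$

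So there are constants $C_0$ and $H\ge1$ with $\sum_i\|N_i\|\le C_0$ and $2M\sum_{i\ge H}\|N_i\|\le1/(8\gamma^2)$. Put $\epsilon=1/(8\gamma^2H(1+M)C_0)$. Suppose $\widehat\Theta\in\mathcal S(M,\gamma)$ satisfies

$$\|A^{i-1}B-\widehat A^{i-1}\widehat B\|\le\epsilon\qquad(1\le i\le H), \tag{10}$$

and let $\Delta=\Theta-\widehat\Theta$.

The input blocks of $(N_i)$ drive the true linear system from rest through the state blocks $X_i$ of $(N_i)$. The same inputs drive $\widehat\Theta$ through matrices $\widehat X_i$, and (10) gives $\|X_i-\widehat X_i\|\le C_0\epsilon$ for $i\le H$. Moreover,

$$\Delta N_i=(X_{i+1}-\widehat X_{i+1})-\widehat A(X_i-\widehat X_i).$$

Use this for $i<H$, and use $\|\Delta\|\le2M$ for $i\ge H$. We get $\sum_i\|\Delta N_i\|\le1/(4\gamma^2)$.

For any trajectory of (1), put $r_t=u_t-Kx_t$, so that $\|r_t\|\le\gamma\|z_t\|$. By linearity, $z$ is the response of the $K$-loop to $e$, plus the convolution $N*r$. Young's inequality gives

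$$\|(\Delta z)_{0:t}\|\le2M\gamma\|e_{0:t}\|+\frac{\|z_{0:t}\|}{4\gamma}.$$

Now apply the feedback $\widehat K$ of $\widehat\Theta$ from time $t_1$ on. The residual $x_{t+1}-\widehat\Theta z_t$ equals $\Delta z_t+e_t$. Summing (3) for $\widehat\Theta$ yields

$$\|z_{0:t}\|\le2\gamma E_{t_1}+3M\gamma^2(h\|z_{0:t}\|+q)+\tfrac14\|z_{0:t}\|.$$

For $h\le1/(12M\gamma^2)$, it follows that $\|z_{0:t}\|\le10M\gamma^2E_{t_1}$ for all $t$.

**Step 2: One experiment.** Replace $h$ by $\max\{h,c/\sqrt m\}$. This changes $h^2m$ by at most $c^2$.

To test a unit vector $v$ at time $t$, play $Rv$ with $R=E_t/h$, followed by $H-1$ zeros. By (2) and (4), $E_{t+i}\le2(M+3)^iR$ for $i\le H$, and $\|e_{t+i}\|\le3(M+3)^ihR$ for $i<H$. Since $\|x_t\|\le hR$, unrolling (1) gives

$$\|x_{t+i}/R-A^{i-1}Bv\|\le C_1h\qquad(1\le i\le H), \tag{11}$$

where $C_1=2H(M+3)^H$.

**Step 3: The test set.** Let $k=\lceil32C_1^2h^2m/\epsilon^2\rceil$. Choose $c\le1/(12M\gamma^2)$ small enough that $k\le m$. Split the input coordinates into at most $2m/k$ groups of size at most $k$. In each group, take a $\frac12$-net of the unit sphere with at most $5^k$ points. Let $\mathcal N$ be the union of the nets. Bounding each column block separately shows that every matrix $Q$ with $m$ columns satisfies

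$$\|Q\|\le2\sqrt{2m/k}\,\max_{v\in\mathcal N}\|Qv\|.$$

Test every $v\in\mathcal N$. Then choose any $\widehat\Theta\in\mathcal S(M,\gamma)$ that satisfies all the inequalities (11). The true system is one such choice. The left side of (10) is at most $4C_1h\sqrt{2m/k}\le\epsilon$, so Step 1 applies.

There are at most $2m5^k$ experiments. Each multiplies $E_t$ by at most $2(M+3)^H/h=O(\sqrt m)$. The level therefore satisfies $\log\Gamma=O(m5^k\log(2m))$, and Lemma 1 completes the proof. ∎

## G Proof of Theorem 4

Start at time $s$ with $\|f\|\le q=E_s$. For $t\ge s$, define

$$S_t=q^2+\sum_{s<i\le t}\|x_i\|^2,\qquad\phi_t=(\bar x_t,\bar u_t)=\frac{z_t}{\sqrt{S_t}},\qquad y_t=\frac{x_{t+1}}{\sqrt{S_t}},\qquad\nu_t=y_t-\Theta\phi_t.$$

Then $\|\bar x_t\|\le1$ and $\|\nu_t\|\le2$, so $\|A\bar x_t+\nu_t\|\le3M$. Use the ridge estimate

$$V_t=M^{-2}I+\sum_{s\le i<t}\phi_i\phi_i^\top,\qquad\widehat\Theta_t=[\widehat A\;\,\widehat B]=\Big(\sum_{s\le i<t}y_i\phi_i^\top\Big)V_t^{-1}.$$

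Let $\kappa=15M/L$. The procedure chooses $\bar u_t$ by the first rule that applies.

- (a) If $\|\widehat A\bar x_t\|\ge6M$, take $\bar u_t=0$.
- (b) If $\widehat B$ is invertible and $\|\widehat B^{-1}\widehat A\bar x_t\|\le\kappa$, take $\bar u_t=-\widehat B^{-1}\widehat A\bar x_t$.
- (c) Take a vector of norm $\kappa$. If $\widehat B$ is singular, it lies in $\ker\widehat B$. Otherwise it is a positive multiple of $-\widehat B^{-1}\widehat A\bar x_t$.

This costs $O(d^3)$ operations per step.

**Step 1: Growth implies prediction error.** Put $a_t=\|y_t\|^2$, $\varepsilon_t=\|y_t-\widehat\Theta_t\phi_t\|^2$ and $\ell_t=\phi_t^\top V_t^{-1}\phi_t$.

In case (a), $\|y_t\|\le3M$ and the prediction has norm at least $6M$, so $a_t\le\varepsilon_t$. In case (b), the prediction is zero, so $a_t=\varepsilon_t$. In case (c), the prediction has norm at most $6M$, while $\|y_t\|\ge\kappa L-3M=12M$. Hence $a_t\le4\varepsilon_t$ and $\varepsilon_t\ge36$.

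In all three cases, $1+a_t\le(1+\varepsilon_t/2)^2$. Since $1+\varepsilon/2\le(1+\ell)\big(1+\frac{\varepsilon}{2(1+\ell)}\big)$, we get

$$\log\frac{S_{t+1}}{S_t}=\log(1+a_t)\le2\log(1+\ell_t)+\frac{\varepsilon_t}{1+\ell_t}. \tag{12}$$

**Step 2: The normalized noise.** Fix $T>s$. All sums below run over $s\le t<T$. Put $\Lambda=\log(S_T/q^2)$ and $X=1+\Lambda+1/(1-h)$.

Let $\delta_s=q^2$, and let $\delta_t=\|x_t\|^2$ for $t>s$. Then $\sum\|\bar x_t\|^2\le\sum\delta_t/S_t\le1+\Lambda$. The partial sums of $\|w_t\|^2$ are at most $h^2$ times those of $\delta_t$, and $1/S_t$ is nonincreasing. Summation by parts gives $\sum\|w_t\|^2/S_t\le h^2(1+\Lambda)$. Also $\sum\|f_t\|^2/S_t\le1$. By convexity,

$$\sum\|\nu_t\|^2\le\left(h\sqrt{1+\Lambda}+1\right)^2\le h(1+\Lambda)+\frac1{1-h}. \tag{13}$$

**Step 3: The regressors.** We have $\|y_t\|\le18M^2/L$. Since $a\le(1+a)\log(1+a)$, it follows that $\sum a_t\le325(M^4/L^2)\Lambda$. The dynamics give $L\|\bar u_t\|\le\|y_t\|+M\|\bar x_t\|+\|\nu_t\|$. Together with Step 2, this yields

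$$\sum\|\phi_t\|^2\le1000(M/L)^4X. \tag{14}$$

**Step 4: Final step.** We use two standard identities of recursive least squares. Observation $t$ multiplies $\det V_t$ by $1+\ell_t$, and it raises the minimum of the ridge objective by $\varepsilon_t/(1+\ell_t)$.

Put $C=500(M/L)^6$. The first identity, (14) and the AM–GM inequality give

$$\sum\log(1+\ell_t)\le2d\log(1+CX/d).$$

The second identity, with the objective evaluated at $\Theta$, gives

$$\sum\frac{\varepsilon_t}{1+\ell_t}\le M^{-2}\|\Theta\|_F^2+\sum\|\nu_t\|^2\le d+\sum\|\nu_t\|^2.$$

Sum (12) and insert these bounds and (13):

$$(1-h)X\le4d\log(1+CX/d)+d+2+\frac1{1-h}.$$

We also have

$$\log(1+CX/d)\le\log\Big(1+\frac{8C}{1-h}\Big)+\frac{(1-h)X}{8d}.$$

Hence $X=O(d\log(2M/L)/(1-h)^2)$, uniformly in $T$. Finally,

$$\|z_{0:T-1}\|^2\le q^2+q^2e^{\Lambda}\sum\|\phi_t\|^2.$$

By (14), the logarithm of the level obeys the same bound as $X$. Lemma 1 completes the proof. ∎
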